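\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Xf}{\mathcal{X}_f}
\newcommand{\XS}{\mathcal{X}_S}
\newcommand{\kk}{\mathsf{k}}

\begin{document}
\title{A short proof of finite-time convergence for event-triggered MPC with Gaussian processes under terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered model predictive control (MPC) saves computation by planning again only when the plant drifts away from its prediction. Onoue, Hashimoto and Wachi designed such a scheme around a Gaussian process (GP) model. Their main theorem states that, for dynamics of bounded kernel norm, suitable terminal sets and small model uncertainty, the state reaches the terminal set within $2\bar H-1$ steps from any feasible start, where $\bar H$ is the initial horizon. This paper gives a short, self-contained proof, in which the principle of optimality replaces the analysis of the triggering thresholds. We prove the theorem as stated, with its smallness condition imposed at every state. We also prove it with that condition imposed only where it is defined, provided that the GP mean obeys the same Lipschitz bound as the plant. The original proof uses this bound without justification. Finally, an example shows that the bound cannot be omitted from the second form, because the optimal control problem can then become infeasible.
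\end{abstract}

\section{Introduction}
Model predictive control (MPC) computes its inputs by repeatedly solving an optimal control problem (OCP). An event-triggered implementation follows one solution for as long as the measured state stays close to the predicted one. When the dynamics are unknown, the predictions can come from Gaussian process (GP) regression \cite{rw}, and the meaning of ``close'' must then account for the learning error.

Onoue, Hashimoto and Wachi \cite{ohw} proposed a scheme of this kind, with a shrinking horizon and with thresholds computed backwards from the terminal constraint. Their main result \cite[Theorem~2]{ohw} bounds the time needed to reach the terminal set by $2\bar H-1$, where $\bar H$ is the initial horizon. Its derivation passes through six lemmas and a recursive feasibility theorem. It includes a Hessian computation for the existence of the thresholds, a case analysis on the event time, and a separate treatment of the last event.

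In this paper, we shorten the argument by two observations. First, the hypothesis of the theorem already says that the threshold recursion can be continued from stage $1$ to stage $0$. Since the tail of an optimal plan is optimal, it can be continued at every stage. Second, the constraint in that recursion is exactly a one-step rule for propagating errors, and this one rule covers all event times.

The contributions are as follows.
\begin{enumerate}
\item We prove the convergence theorem of \cite{ohw} under its stated hypotheses (Theorem~\ref{thm:conv}(a)). Its restriction on the kernel length-scales is not needed.
\item The smallness condition of \cite{ohw} is required at every state, which presupposes that the OCP is feasible everywhere. The same proof works when the condition is required only where it is defined, if the GP mean satisfies the Lipschitz bound \eqref{eq:L} (Theorem~\ref{thm:conv}(b)).
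\item The bound \eqref{eq:L} is used in \cite{ohw}, but it does not follow from the assumptions made there. We show that recursive feasibility can fail without it (Proposition~\ref{prop:ex}).
\end{enumerate}

\smallskip
\textit{Related works}:
The closest work is \cite{ohw}, and we know of no other proof of its theorem. The scheme, the candidate input sequence used for feasibility, and the observation that events are at least two steps apart all come from there. Proving convergence through a shrinking horizon follows Hashimoto, Adachi and Dimarogonas \cite{had}. Dual-mode control with a variable horizon and an inner terminal set goes back to Michalska and Mayne \cite{mm}; see also \cite{rh} for finite-time arrival. The principle of optimality is Bellman's \cite{bellman}.

The GP error bound is also known. It appears in \cite[Lemma~2]{hskud}, which builds on \cite{skks}, and in a more general form in \cite[Lemma~1]{lksz}. We reprove it by the classical projection argument of Golomb and Weinberger \cite{gw}. What we add is the induction that produces the thresholds, the shorter route from there to convergence, and the example.

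\smallskip
\textit{Notation}:
$\N_{a:b}$ is the set of integers from $a$ to $b$, and $\|v\|_P^2=v^\top Pv$. For vectors, $|v|$, $v\le v'$, the product $v\odot v'$ and the quotient $v/v'$ are taken componentwise. The all-ones vector is $1_n$.

\section{Preliminaries}
We use squared exponential kernels
\begin{align*}
\kk_i(z,z')=\alpha_i^2\exp\big(-\tfrac12\|z-z'\|^2_{\Lambda_i^{-1}}\big),\quad i\in\N_{1:n},
\end{align*}
where $\alpha_i>0$ and $\Lambda_i$ is diagonal with positive entries $\lambda_{i,\ell}$. Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $\kk_i$. Given inputs $z_1,\dots,z_N$, outputs $Y_i\in\R^N$ and a noise level $\sigma_i>0$, put
\begin{align*}
G_i=[\kk_i(z_t,z_{t'})]_{t,t'}+\sigma_i^2I,\qquad \kk_i^\star(z)=[\kk_i(z,z_t)]_t .
\end{align*}
The GP posterior mean and variance are
\begin{align*}
\hat f_i(z)&=Y_i^\top G_i^{-1}\kk_i^\star(z),\\
s_i(z)^2&=\alpha_i^2-\kk_i^\star(z)^\top G_i^{-1}\kk_i^\star(z).
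\end{align*}

\section{Problem formulation}
\subsection{System description}
The plant is
\begin{align}\label{eq:plant}
x(t+1)=f(x(t),u(t))+w(t),
\end{align}
with $x(t)\in\R^n$, $u(t)\in\U$ and $w(t)\in\W=\{w:|w|\le\sigma\}$. The input set $\U$ and the set $\mathcal X_{\rm init}$ of initial states are compact. The unknown map $f$ is regarded as a function of $z=(x,u)$.

\begin{assum}\label{as:rkhs}
For each $i$, $f_i\in\mathcal H_i$ and $\|f_i\|_{\mathcal H_i}\le b_i$, where $b_i>0$ is known.
\end{assum}

\subsection{Goal of this paper}
We bound the time that the controller of \cite{ohw} needs to bring \eqref{eq:plant} into a terminal set $\Xf$. The result concerns one execution phase, during which the training data and the terminal sets are fixed. The construction of these sets plays no role in it.

\section{Event-triggered MPC strategy}
This section restates the scheme of \cite{ohw} in vector notation.

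\subsection{Learning dynamics with Gaussian processes}
The data are $N$ transitions of \eqref{eq:plant}, so that $Y_{i,t}=f_i(z_t)+w_{i,t}$ with $|w_{i,t}|\le\sigma_i$. The uncertainty vector $\delta(z)$ has entries
\begin{align*}
\delta_i(z)=\beta_is_i(z)+\sigma_i,\qquad \beta_i=\sqrt{b_i^2+N-Y_i^\top G_i^{-1}Y_i}.
\end{align*}
Let $\Lambda_{x,i}$ be the state block of $\Lambda_i$, and set
\begin{align*}
\rho_i(v)=\alpha_i\sqrt{2-2\exp\big(-\tfrac12\|v\|^2_{\Lambda_{x,i}^{-1}}\big)},\quad d(x,y)=\rho(x-y).
\end{align*}
Then $d_i(x,y)$ is the distance in $\mathcal H_i$ between $\kk_i(\cdot,(x,u))$ and $\kk_i(\cdot,(y,u))$, for any $u$. As $\Lambda_{x,i}$ is diagonal,
\begin{align}\label{eq:mono}
|v|\le v'\ \Longrightarrow\ \rho(v)\le\rho(v').
\end{align}

\begin{lem}\label{lem:step}
Under Assumption~\ref{as:rkhs}, for all $x,y\in\R^n$, $u\in\U$ and $w\in\W$,
\begin{align*}
|f(x,u)+w-\hat f(y,u)|\le b\odot d(x,y)+\delta(y,u).
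\end{align*}
\end{lem}
The proof is in Appendix~\ref{app:step}.

\subsection{Optimal control problem}
A \textit{plan} of length $H$ from $x$ consists of inputs $\hat u(0),\dots,\hat u(H-1)\in\U$ whose predicted states satisfy
\begin{align*}
\hat x(0)=x,\quad \hat x(j+1)=\hat f(\hat x(j),\hat u(j)),\quad \hat x(H)\in\Xf .
\end{align*}
The OCP with horizon $H$ minimizes $\sum_{j=0}^{H-1}h_s(\hat x(j),\hat u(j))$ over these plans, for a given stage cost $h_s\ge0$. As in \cite{ohw}, a feasible OCP is understood to attain its minimum.

\begin{assum}\label{as:term}
There are a set $\XS$, a controller $C:\XS\to\U$ and a vector $\gamma$, with $0<\gamma_i<\sqrt2\alpha_i$, such that:
\begin{enumerate}
\item[(i)] $\rho(\delta(x,u))\le\gamma$ for all $x\in\R^n$ and $u\in\U$;
\item[(ii)] if $x\in\Xf$ and $d_i(x,y)\le\gamma_i$ for some $i$, then $y\in\XS$;
\item[(iii)] if $x\in\XS$ and $|y-\hat f(x,C(x))|\le\delta(x,C(x))$, then $y\in\Xf$.
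\end{enumerate}
\end{assum}

\subsection{Event-triggered condition}
Fix a margin $\varsigma>0$. Given a plan, write $\hat\delta(j)=\delta(\hat x(j),\hat u(j))$ and $\psi(H)=\gamma$. For $j=H-1,\dots,0$ in turn, let $\psi(j)$ maximize $\prod_i\psi_i$ subject to
\begin{align}\label{eq:rec}
\rho(b\odot\psi)\le\psi(j+1),\qquad \hat\delta(j)/b\le\psi\le\sqrt2\alpha-\varsigma1_n .
\end{align}
In \cite{ohw} the first constraint is written in the equivalent form
\begin{align*}
\|b\odot\psi\|^2_{\Lambda_{x,i}^{-1}}\le2\log\frac{2\alpha_i^2}{2\alpha_i^2-\psi_i(j+1)^2},\quad i\in\N_{1:n}.
\end{align*}
The constraints define a compact convex subset of the open positive orthant, and $\sum_i\log\psi_i$ is strictly concave. Hence $\psi(j)$ exists and is unique whenever \eqref{eq:rec} is feasible. It depends only on the part of the plan from stage $j$ on.

The thresholds are
\begin{align*}
\xi(j)=\psi(j)-\hat\delta(j)/b\ \ge0,\qquad j\in\N_{0:H-1},
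\end{align*}
and $\xi(H)$ is any negative vector. If the plan is applied from time $t$, the \textit{inter-event time} $m$ is the first $j\ge0$ at which
\begin{align}\label{eq:trig}
d(x(t+j),\hat x(j))\le\xi(j)
\end{align}
fails. The signs of $\xi(0)$ and $\xi(H)$ give $1\le m\le H$.

\subsection{Event-triggered MPC algorithm}
Start with $t=0$ and $H=\bar H$.
\begin{enumerate}
\item Compute an optimal plan of length $H$ from $x(t)$, together with its thresholds.
\item Apply its first $m$ inputs. Set $t\leftarrow t+m$ and $H\leftarrow H-m+1$.
\item If $x(t)\in\XS$, switch to $C$ permanently. Otherwise return to step 1.
\end{enumerate}
If \eqref{eq:rec} is infeasible, the algorithm of \cite{ohw} abandons the run and returns to learning. It has no rule for an infeasible OCP.

\section{Analysis}
\subsection{Recursive feasibility}
\begin{assum}\label{as:cap}
$\delta(x,u)/b\le\sqrt2\alpha-\varsigma1_n$ for all $x\in\R^n$ and $u\in\U$.
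\end{assum}

\begin{rem}
Assumption~3 of \cite{ohw} reads $\delta_i<\sqrt2\alpha_ib_i$ and is applied there in the form above, which means that $\varsigma$ is taken small. Nothing is lost by our wording. We need the inequality only on a compact set of states containing $\mathcal X_{\rm init}$ and the bounded ranges of $f+w$ and $\hat f$, and there the strict inequality implies ours for all small $\varsigma$. That assumption also requires
\begin{align}\label{eq:ls}
\alpha_\ell b_i\le\sqrt{\lambda_{\ell,i}}\qquad\text{for all }i,\ell\in\N_{1:n},
\end{align}
which our proofs do not use.
\end{rem}

The smallness condition of \cite[Theorem~2]{ohw} is
\begin{align}\label{eq:S}
\rho(\delta(x,u))\le\xi(1)\qquad\text{for all }u\in\U,
\end{align}
where $\xi(1)$ belongs to an optimal plan from $x$. The plan and its length are suppressed in the notation of \cite{ohw}, and the condition is invoked at every update. It therefore refers to the optimal plans of every length in $\N_{2:\bar H}$. Length $1$ is excluded because $\xi(1)$ is then negative, so we take $\bar H\ge2$ throughout. We distinguish two forms.
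\begin{enumerate}
\item[(S1)] For every $x\in\R^n$ and every such length, $\xi(1)$ is defined and \eqref{eq:S} holds. In particular, the OCP is feasible.
\item[(S2)] Inequality \eqref{eq:S} holds for every such optimal plan for which $\xi(1)$ is defined.
\end{enumerate}
Form (S1) is the condition as stated in \cite{ohw}, and it implies (S2).

\begin{lem}\label{lem:thr}
Under Assumptions~\ref{as:term} and~\ref{as:cap} and (S2), all thresholds of every optimal plan of length at most $\bar H$ exist.
\end{lem}
The proof is in Appendix~\ref{app:thr}.

\begin{rem}
This lemma takes the place of \cite[Lemma~4]{ohw}, which claims existence without \eqref{eq:S}. The argument given there needs
\begin{align*}
e_i^2+2\alpha_i^2\exp\big(-\tfrac12\|b\odot e\|^2_{\Lambda_{x,i}^{-1}}\big)-2\alpha_i^2>0
\end{align*}
for all positive vectors $e$. For $n\ge2$ this fails when $e_i\to0$ with the other entries fixed. Using \eqref{eq:S} avoids the issue at no cost, since the convergence theorem assumes it.
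\end{rem}

Part (ii) of the next result uses the Lipschitz bound
\begin{align}\label{eq:L}
|\hat f(x,u)-\hat f(y,u)|\le b\odot d(x,y)
\end{align}
for all $x,y\in\R^n$ and $u\in\U$. By the Cauchy--Schwarz inequality, it holds if $\|\hat f_i\|_{\mathcal H_i}\le b_i$ for all $i$, which can be checked from the data.

\begin{thm}\label{thm:feas}
Let Assumptions~\ref{as:rkhs} and~\ref{as:term} hold. Apply from time $t$ a plan of length $H$ whose thresholds exist, and let $m$ be the inter-event time.
\begin{enumerate}
\item[(i)] If $m=H$, then $x(t+m)\in\XS$.
\item[(ii)] If \eqref{eq:L} holds, then the OCP at $x(t+m)$ with horizon $H-m+1$ is feasible.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:feas}.

\subsection{Convergence analysis}
Let $\bar{\mathcal X}$ be the set of states in $\mathcal X_{\rm init}$ at which the OCP with horizon $\bar H$ is feasible. Case (a) below is \cite[Theorem~2]{ohw}.

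\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:rkhs}--\ref{as:cap} hold, and let $\bar H\ge2$. Suppose that
\begin{enumerate}
\item[(a)] (S1) holds, or
\item[(b)] (S2) and \eqref{eq:L} hold.
\end{enumerate}
Then, for every $x(0)\in\bar{\mathcal X}$ and every noise sequence in $\W$, the algorithm meets no infeasible problem, and $x(t)\in\Xf$ for all $t\ge2\bar H-1$.
\end{thm}

\begin{proof}
We show by induction on $H\in\N_{2:\bar H}$ that, if step 1 is reached at time $t$ with a feasible OCP of horizon $H$, then the algorithm switches to $C$ by time $t+2H-2$ and meets no infeasible problem.

The thresholds exist by Lemma~\ref{lem:thr}. Lemma~\ref{lem:step} with $y=x$ gives $|x(t+1)-\hat x(1)|\le\hat\delta(0)$. By \eqref{eq:mono} and \eqref{eq:S}, inequality \eqref{eq:trig} holds at $j=1$, so $m\ge2$.

If $x(t+m)\in\XS$, the switch occurs at time $t+m\le t+H\le t+2H-2$. Otherwise $m<H$ by Theorem~\ref{thm:feas}(i), so the new horizon $H'=H-m+1$ satisfies $2\le H'<H$. The new OCP is feasible, by (S1) in case (a) and by Theorem~\ref{thm:feas}(ii) in case (b). By the induction hypothesis, the switch occurs by time
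\begin{align*}
t+m+2H'-2=t+2H-m\le t+2H-2 .
\end{align*}
This completes the induction, so the switch occurs by time $2\bar H-2$.

By Lemma~\ref{lem:step} with $y=x$ and Assumption~\ref{as:term}(iii), the controller $C$ sends every state of $\XS$ into $\Xf$. Since $\Xf\subseteq\XS$ by Assumption~\ref{as:term}(ii), the state stays in $\Xf$ from the next step on.
\end{proof}

\section{Example}
In \cite[Lemma~9]{ohw}, the bound \eqref{eq:L} is obtained by applying to $\hat f$ an estimate proved for $f$. Noisy data, however, can make the GP mean steeper than Assumption~\ref{as:rkhs} allows the plant to be. The next result shows that this affects recursive feasibility itself. It is not used in the proof of Theorem~\ref{thm:conv}.

\begin{prop}\label{prop:ex}
There is a system with $n=2$ and $\bar H=10$ that satisfies Assumptions~\ref{as:rkhs}--\ref{as:cap}, \eqref{eq:ls} and (S2), and has the following property. For some $x(0)\in\bar{\mathcal X}$ and some noise sequence in $\W$, the first event occurs at a state outside $\XS$ at which the next OCP is infeasible.
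\end{prop}
The proof is in Appendix~\ref{app:ex}. Thus \cite[Theorem~1]{ohw}, which asserts recursive feasibility without \eqref{eq:L}, is false as stated. Likewise, \eqref{eq:L} cannot be deleted from Theorem~\ref{thm:conv}(b), since the algorithm may be left without a plan. We make no claim about variants of the algorithm that have a fallback rule.

\section{Conclusion}
The convergence theorem of \cite{ohw} follows from a one-step error bound and three short inductions, which give the existence of the thresholds, the propagation of the error, and the time bound. If the smallness condition is imposed only where it is defined, the same proof applies under a Lipschitz bound on the GP mean, and that bound cannot be omitted.

\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Fix a component $i$ and drop the index. In $\mathcal H\oplus\R^N$, with $e_t$ the standard basis of $\R^N$, put
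\begin{align*}
v_t=(\kk(\cdot,z_t),\sigma e_t),\quad \Phi=\big(f,(w_t/\sigma)_t\big),\quad \varphi=(\kk(\cdot,z),0).
\end{align*}
The $v_t$ have Gram matrix $G$, and $\langle\Phi,v_t\rangle=Y_t$, $\langle\varphi,v_t\rangle=\kk(z,z_t)$, $\|\Phi\|^2\le b^2+N$. If $P$ is the orthogonal projection onto their span, it follows that
\begin{align*}
\langle P\Phi,P\varphi\rangle=\hat f(z),\quad \|\Phi-P\Phi\|\le\beta,\quad \|\varphi-P\varphi\|=s(z).
\end{align*}
Since $\langle\Phi,\varphi\rangle=f(z)$, the Cauchy--Schwarz inequality gives
\begin{align*}
|f(z)-\hat f(z)|=|\langle\Phi-P\Phi,\varphi-P\varphi\rangle|\le\beta s(z).
\end{align*}
With the reproducing property it also gives $|f(x,u)-f(y,u)|\le b\,d(x,y)$. Take $z=(y,u)$ and add these two bounds to $|w|\le\sigma$. \qed

\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}
We use induction on the length $H$. It suffices to show that $\psi(1)$ exists and that $\rho(\hat\delta(0))\le\psi(1)$. Indeed, $\psi=\hat\delta(0)/b$ then satisfies \eqref{eq:rec} at $j=0$, by Assumption~\ref{as:cap}.

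If $H=1$, then $\psi(1)=\gamma$ and Assumption~\ref{as:term}(i) applies. If $H\ge2$, deleting the first step leaves an optimal plan of length $H-1$ from $\hat x(1)$, because a cheaper tail would give a cheaper plan. By induction its thresholds exist, so $\psi(H-1),\dots,\psi(1)$ exist. Now (S2) gives $\rho(\hat\delta(0))\le\xi(1)\le\psi(1)$. \qed

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
By \eqref{eq:mono} and \eqref{eq:rec}, for $j\in\N_{1:H}$,
\begin{align}\label{eq:tube}
|y-\hat x(j)|\le b\odot\psi(j-1)\ \Longrightarrow\ d(y,\hat x(j))\le\psi(j).
\end{align}
Put $y(m)=x(t+m)$ and $y(j+1)=\hat f(y(j),\hat u(j))$ for $m\le j<H$. Since \eqref{eq:trig} holds at $j=m-1$, Lemma~\ref{lem:step} gives
\begin{align*}
|y(m)-\hat x(m)|\le b\odot\xi(m-1)+\hat\delta(m-1)=b\odot\psi(m-1).
\end{align*}
So $d(y(j),\hat x(j))\le\psi(j)$ holds at $j=m$. If $m<H$, then \eqref{eq:L} and \eqref{eq:tube} carry this inequality from each $j$ to $j+1$.

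In both (i) and (ii) we obtain $d(y(H),\hat x(H))\le\gamma$, and hence $y(H)\in\XS$ by Assumption~\ref{as:term}(ii). This proves (i). By Assumption~\ref{as:term}(iii), the inputs $\hat u(m),\dots,\hat u(H-1),C(y(H))$ form a plan of length $H-m+1$ from $x(t+m)$, which proves (ii). \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
Let $\eta>0$ be small. All $O(\cdot)$ terms refer to $\eta\to0$. We take $\U=\{0\}$, omit $u$, and write $x=(p,q)$. The GP mean will be slightly too steep in $p$. The coordinate $q$ records the previous value of $p$ almost exactly, which lets the terminal constraint detect the resulting excess error.

\smallskip
\textit{The model.}
Let $\Lambda_{x,1}=\Lambda_{x,2}=\mathrm{diag}(1,\eta^{-4})$ and $\|x\|_*^2=p^2+\eta^4q^2$. Set
\begin{gather*}
\alpha_1^2=\tfrac12+\tfrac\eta4,\quad\alpha_2=\eta,\quad\sigma=(\eta,2\eta^3),\\
b_i=1/\alpha_i,\quad\varsigma=(\sqrt2-1)\eta .
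\end{gather*}
Then \eqref{eq:ls} holds. Define $h=\eta+O(\eta^3)$ by $e^{-2h^2}=1-2\eta^2$, and put $z_\pm=(-5\eta\pm h,0)$. Let $f=(F,F)$, where, with $\tau=p+5\eta$,
\begin{align*}
F(x)&=\big(e^{-\|x-z_+\|_*^2/2}-e^{-\|x-z_-\|_*^2/2}\big)/(2\eta)\\
&=\eta^{-1}\sinh(h\tau)\,e^{-(\tau^2+h^2+\eta^4q^2)/2}.
\end{align*}
Then $\|F\|_{\mathcal H_i}=b_i$, so Assumption~\ref{as:rkhs} holds, and $F(z_\pm)=\pm\eta$. For $p=O(\eta)$ and $q=O(1/\eta)$,
\begin{align}\label{eq:lin}
F(x)=p+5\eta+O(\eta^3).
\end{align}

The data are one transition from each of $z_\pm$, with outputs $\pm(\eta+\sigma_i)$. The vector $Y_i$ is an eigenvector of $G_i$ with eigenvalue $D_i=2\alpha_i^2\eta^2+\sigma_i^2$, so
\begin{align*}
\hat f_i=\frac{2\alpha_i^2\eta(\eta+\sigma_i)}{D_i}F,\qquad \alpha_i\beta_i=\frac{|2\alpha_i^2\eta-\sigma_i|}{\sqrt{D_i}} .
\end{align*}
Thus $\hat f=(\kappa F,F)$ with $\kappa=1+\eta/(4+\eta)$. Also $\beta_1\le\eta/2$ and $\beta_2=0$. As $s_1\le\alpha_1$, we have $\eta\le\delta_1\le1.4\eta$ and $\delta_2=2\eta^3$ everywhere, and Assumption~\ref{as:cap} holds.

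\smallskip
\textit{The thresholds.}
Let $\varrho(r)=(2-2e^{-r^2/2})^{1/2}=r+O(r^3)$, so that $b_i\rho_i(v)=\varrho(\|v\|_*)$. Take $\gamma=\varrho(3\eta)\alpha$, which satisfies Assumption~\ref{as:term}(i). Consider any plan of length at most $10$. In the variable $\phi=b\odot\psi$, the constraints \eqref{eq:rec} include $\phi_2\le1$ and $\|\phi\|_*\le R$, where $\varrho(R)=\min_ib_i\psi_i(j+1)$.

If $R=3\eta+O(\eta^3)$, the maximizer of $\phi_1\phi_2$ under these two constraints is $(\sqrt{R^2-\eta^4},1)$, and it satisfies the remaining ones. By backward induction, $R$ has this form at every stage. Hence, for $j<H$,
\begin{align}\label{eq:exthr}
b\odot\xi(j)=\big(3\eta-\delta_1(\hat x(j))+O(\eta^3),\ 1-2\eta^3\big).
\end{align}
Both entries exceed $1.5\eta$, while $b_i\rho_i(\delta)<1.5\eta$. So (S2) holds.

\smallskip
\textit{The run.}
Start at $x(0)=(-15\eta,0)$, with $w(t)=(-\eta,0)$, and write $\hat x(j)=(\hat p(j),\hat q(j))$. By \eqref{eq:lin}, up to $O(\eta^3)$ we have $p(j)=(4j-15)\eta$ and $\hat p(j+1)=\kappa(\hat p(j)+5\eta)$. So, up to $O(\eta^3)$, the errors $\epsilon(j)=\hat p(j)-p(j)$ for $j=1,2,3$ are
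\begin{align*}
\eta-2.5\eta^2,\qquad 2\eta-3.75\eta^2,\qquad 3\eta-3.75\eta^2 .
\end{align*}
The $q$-coordinates are $O(\eta)$, so $b_id_i(x(j),\hat x(j))=\epsilon(j)+O(\eta^3)$. In the notation of Appendix~\ref{app:step}, $s(z)\le\|\varphi-v_t\|$. Since $\hat p(2)=-5\eta+O(\eta^2)$, this gives
\begin{align*}
s_1(\hat x(2))^2\le d_1(\hat x(2),z_+)^2+\eta^2\le4\eta^2,
\end{align*}
and so $\delta_1(\hat x(2))\le\eta+\eta^2$. By \eqref{eq:exthr}, the first event occurs at $m=3$, and the new horizon is $8$.

Put $a=\hat p(10)=35\eta+O(\eta^2)$. Let $y(3)=x(3)$ and $y(j+1)=\hat f(y(j))$. Up to $O(\eta^3)$, the first coordinate of $y(10)$ is $a-\kappa^7\epsilon(3)=a-3\eta-1.5\eta^2$. Therefore
\begin{align}\label{eq:y11}
y(11)=(a+2\eta-1.5\eta^2)\,(\kappa,1)+O(\eta^3).
\end{align}

\smallskip
\textit{The terminal sets.}
Let $\mathcal X_{\rm init}=\{x(0)\}$ and
\begin{align*}
\Xf&=\{\hat x(10)\}\cup\big([a,0.7]\times[a+2\eta-\eta^2,1]\big),\\
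\XS&=[a-3\eta,0.75]\times[-4/\eta,4/\eta].
\end{align*}
The initial OCP is feasible, and the prediction above is its only plan. Assumption~\ref{as:term}(ii) holds because $d_i(x,y)\le\gamma_i$ means $\|x-y\|_*\le3\eta$.

For $0<\tau<1$, the function $F$ is positive and increasing in $p$, since its logarithmic derivative is $h\coth(h\tau)-\tau\ge1/\tau-\tau$. With \eqref{eq:lin} and $\tau e^{-\tau^2/2}\le e^{-1/2}$, this yields
\begin{align*}
a+2\eta-O(\eta^3)\le F\le0.61\quad\text{on }\XS .
\end{align*}
The bounds on $\delta$ now give Assumption~\ref{as:term}(iii).

Finally, $x(3)\notin\XS$ because $p(3)<0$. The only input sequence of length $8$ from $x(3)$ leads to $y(11)$. By \eqref{eq:y11}, this point differs from $\hat x(10)$ in its first coordinate, and its second coordinate is below $a+2\eta-\eta^2$. So $y(11)\notin\Xf$, and the OCP at time $3$ is infeasible. \qed

\begin{thebibliography}{99}
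\bibitem{rw} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{ohw} Y.~Onoue, K.~Hashimoto, and A.~Wachi, ``Learning-based event-triggered MPC with Gaussian processes under terminal constraints,'' arXiv:2110.12214. Statement numbers refer to the three-author version.
\bibitem{had} K.~Hashimoto, S.~Adachi, and D.~V. Dimarogonas, ``Event-triggered intermittent sampling for nonlinear model predictive control,'' \emph{Automatica}, 2017, arXiv:1703.05088.
\bibitem{mm} H.~Michalska and D.~Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~11, 1993.
\bibitem{rh} A.~Richards and J.~P. How, ``Robust variable horizon model predictive control for vehicle maneuvering,'' \emph{Int. J. Robust Nonlinear Control}, 2006.
\bibitem{bellman} R.~Bellman, \emph{Dynamic Programming}. Princeton University Press, 1957.
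\bibitem{hskud} K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio, and D.~V. Dimarogonas, ``Learning-based symbolic abstractions for nonlinear control systems,'' arXiv:2004.01879.
\bibitem{skks} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{lksz} A.~Lahr, J.~K\"ohler, A.~Scampicchio, and M.~N. Zeilinger, ``Optimal kernel regression bounds under energy-bounded noise,'' arXiv:2505.22235, 2025.
\bibitem{gw} M.~Golomb and H.~F. Weinberger, ``Optimal approximation and error bounds,'' in \emph{On Numerical Approximation}, R.~E. Langer, Ed. University of Wisconsin Press, 1959.
\end{thebibliography}

\end{document}
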